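# Multi-Segment Online Matching and Submodular Allocations

Claude

*Autonomous unpublished manuscript*

## Abstract

Online allocation with many objectives is expensive. When $k$ submodular welfare objectives are each compared with their own offline optimum, the best competitive ratio is of order $1/k$. In advertising, however, many objectives are a single metric measured on different slices of the traffic. We study this case. Each agent has one monotone submodular valuation, and each item announces on arrival which of $k$ overlapping *segments* contain it. For every segment, the expected welfare from its items must compete with the best allocation of that segment alone.

We prove that the optimal ratio under adversarial arrivals is $(2+o(1))/\sqrt k$ as $k\to\infty$. The upper bound holds even offline and for unweighted matching, so knowing the future does not improve the leading constant. The algorithm attaining this ratio is not efficient for general valuations, but it runs in polynomial time for weighted matching with free disposal. For general valuations and every $k$, a simple polynomial-time auction achieves $1/(\sqrt k+2)$. If objectives may instead scale items by arbitrary multipliers, the online ratio falls back to order $1/k$.

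## 1 Introduction

In online allocation, items arrive one at a time and must be assigned irrevocably to agents whose valuations have diminishing returns. The main application is Internet advertising, where an allocation is usually judged by several metrics. Esfandiari, Korula and Mirrokni [1] modeled this by giving each agent two submodular valuations. Their algorithm passes each item to the greedy algorithm of a randomly chosen objective. With a fair coin it is $1/3$-competitive for both objectives, and their hardness bound for polynomial-time algorithms meets it at this point, assuming $RP\ne NP$. With $k$ objectives, their Lemma 2.2 gives $1/(k+1)$. Nothing above $1/k$ is possible in general, since the objectives may want one item to go to $k$ different agents.

That example uses objectives with unrelated valuations. Often the objectives agree on what an item is worth to an agent and differ only in *which items they count*. A publisher may report the reach of its campaigns among mobile users, in each country, and in each age group. These segments overlap, and they do conflict: a campaign can be saturated in one segment and still need impressions in another. How well can one online allocation serve all of them?

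Random selection does not exploit this structure. Let agent $a$ value any nonempty set at 1, and let agent $b$ value each item at a tiny $\eta$. Many items in segments $2,\dots,k$ arrive and saturate $a$ for those segments. Then one item arrives that lies in all $k$ segments. Only the greedy algorithm of segment 1 sends it to $a$, so segment 1 gets about $1/k$ of its optimum.

**Our contributions.** We determine the optimal ratio for $k$ segments, including its leading constant. All guarantees hold in expectation for each segment, against an oblivious adversary.

- For monotone submodular valuations, there is a $(2-o(1))/\sqrt k$-competitive online algorithm (Theorem 3.5). It is not polynomial-time in general.
- No algorithm exceeds $2/(\sqrt k-1)$, even offline and for unweighted matching (Theorem 2.3).
- In polynomial time with value queries, one can achieve $1/(\sqrt k+2)$ for every $k$ (Theorem 2.2) and $2/5$ for two segments (Theorem 2.1).
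- For weighted matching with free disposal and arbitrary capacities, $(2-o(1))/\sqrt k$ is achievable in polynomial time (Theorem 4.1).
- If each objective weights each item by an arbitrary multiplier, no online algorithm exceeds $1/k$ (Theorem 4.2).

**Related Work.** For one objective, greedy is $1/2$-competitive [4], and no polynomial-time algorithm does better unless $NP=RP$ [5]. Weighted matching with free disposal was introduced in [6]. The closest work to ours is [1], together with its predecessors on bi-objective matching [2, 3]. To our knowledge, $1/(k+1)$ was the best guarantee available for our problem.

Guarantees on overlapping subsequences of the input are familiar from multi-group online learning [7, 8]. Overlapping groups also appear in allocation, as quotas on classes of items [9] and as groups whose average utility is protected [10]. For unit-capacity matching, our problem asks for a partition matroid inside a transversal matroid that preserves the ranks of $k$ sets. Related reductions are studied in [11].

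We borrow from [1] the idea of running a virtual allocation and implementing a random part of it. Our price rule is modeled on Edmonds' greedy algorithm for polymatroids [12].

## 2 Multi-Segment Online Submodular Welfare Maximization

### 2.1 Model and Overview

Each agent $j$ has a monotone submodular function $f_j$ on the items, with $f_j(\emptyset)=0$. It can be queried on items that have arrived. An *edge* is a pair $(i,j)$ of an item and an agent. For an edge set $X$, put
$$f(X)=\sum_j f_j(\{i:(i,j)\in X\}),\qquad f(e\mid X)=f(X\cup\{e\})-f(X).$$
Let $X[A]$ be the edges of $X$ whose items lie in $A$. An *allocation* has at most one edge per item. Let $W(A)$ be the largest value of an allocation of $A$. The function $W$ is monotone and subadditive. For all edge sets $X,X'$ and item sets $A$, submodularity gives
$$f(X')\le f(X)+\sum_{e\in X'}f(e\mid X),\qquad W(A)\le f(X)+\sum_{i\in A}\max_j f((i,j)\mid X).\tag{1}$$

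The segments $T_1,\dots,T_k$ are sets of items, and $k$ is known. Item $i$ reveals $R_i=\{r:i\in T_r\}$ when it arrives. We discard items with $R_i=\emptyset$. An algorithm producing the allocation $S$ is *$\gamma$-competitive* if, on every input,
$$E\,f(S[T_r])\ge\gamma\,W(T_r)\qquad\text{for all }r.$$
This is the model of [1] with the valuations $X\mapsto f_j(X\cap T_r)$. Superscripts $<i$ and $\le i$ restrict a set to the items before $i$, or up to and including $i$. For a vector $v$ we write $v(A)=\sum_{i\in A}v_i$.

Here is the intuition for the answer. Suppose each item lies in $d$ segments that want $d$ different agents. Splitting the item gives each segment $1/d$. But a segment rejects another's choice only when it has already saturated that agent, and so has collected the agent's value. Each agent serves at most $k$ optimal solutions, so the value collected in this way is about $d/k$ per item. The minimum of $1/d+d/k$ is $2/\sqrt k$.

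### 2.2 Algorithms for Multi-Segment Online SWM

**Theorem 2.1.** *(Warmup) For two segments, there is a polynomial-time $2/5$-competitive algorithm.*

*Proof.* For $i\in T_1$ let $a_i=\max_j f((i,j)\mid S^{<i}[T_1])$, and define $b_i$ likewise for $T_2$. An item in only one segment goes to that segment's maximizer. An item in both goes to the first maximizer with probability $a_i/(a_i+b_i)$, and otherwise to the second. Items with $a_i=b_i=0$ are ignored.

Let $F=Ef(S[T_1])$. Summing marginal gains gives
$$F\ge E\Big[\sum_{T_1\setminus T_2}a_i+\sum_{T_1\cap T_2}\frac{a_i^2}{a_i+b_i}\Big].$$
A marginal gain relative to $T_1\cap T_2$ is at least the gain relative to either segment. Hence also
$$F\ge Ef(S[T_1\cap T_2])\ge E\sum_{T_1\cap T_2}\frac{a_i^2+b_i^2}{a_i+b_i}.$$
Add half of the second inequality to the first. Since $a^2+(a^2+b^2)/2\ge a(a+b)$, we get $E\sum_{T_1}a_i\le 3F/2$. By (1), $W(T_1)\le 5F/2$. The same argument applies to $T_2$. $\square$

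For general $k$, the segments bid for each item as in Figure 1.

> **Auction with $d$ winners.** Start with an empty virtual edge set $V_s$ for each segment $s$. When item $i$ arrives:
>
> 1. Each $s\in R_i$ bids $f(e\mid V_s)$ for every edge $e$ of $i$.
> 2. The $d$ highest bids win, or all bids if there are fewer than $d$. Add each winning edge to its bidder's virtual set.
> 3. Implement at most one winning bid, choosing each with probability $1/d$.

*Figure 1: The auction algorithm.*

Fix a segment $r$, and let $B_s$ be the total of the winning bids of $s$ on items of $T_r$. Bids of one segment on one item concern different agents, so their gains add up. Thus $B_r=f(V_r)$, and submodularity gives $B_s\le f(V_s[T_r])$. A losing bid is at most the average of the $d$ winning bids on its item. Applying (1) with $X=V_r$ therefore gives
$$W(T_r)\le B_r+\frac1d\sum_s B_s.\tag{2}$$

**Theorem 2.2.** *For every $k$, the auction with $d=\lceil\sqrt k\rceil$ runs in polynomial time and is $\frac1{\sqrt k+2}$-competitive.*

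*Proof.* The virtual sets are deterministic. Split $S[T_r]$ into $S''$, the edges implemented through bids of $r$, and $S'$, the rest. Let $F=Ef(S[T_r])$ and $G=Ef(S')$.

For an edge $e$ of item $i$, let $m_e=f(e\mid S'^{<i})$. Then $dG=E\sum_{s\ne r}\sum_{e\in V_s[T_r]}m_e$. By (1), $B_s\le f(S')+\sum_{e\in V_s[T_r]}m_e$. Summing over $s\ne r$ yields
$$\sum_{s\ne r}B_s\le(k-1+d)\,G.$$

Next, list $V_r$ as $e_1,e_2,\dots$. Submodularity gives
$$f(S'\cup S'')-f(S')\ge\sum_t \mathbf 1[e_t\in S'']\;f(e_t\mid S'\cup\{e_1,\dots,e_{t-1}\}).$$
Let $i$ be the item of $e_t$. The event $e_t\in S''$ has probability $1/d$. On this event $S'$ has no edge at $i$, and the rest of $S'$ is independent of the coin of $i$. So the $t$-th term has expectation at least $\frac1dEf(e_t\mid S'\cup\{e_1,\dots,e_{t-1}\})$. These terms telescope to give $F-G\ge(B_r-G)/d$.

Substituting both bounds in (2),
$$W(T_r)\le(d+1)(F-G)+(2+k/d)\,G\le(\sqrt k+2)F.\qquad\square$$

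### 2.3 Hardness of Multi-Segment SWM

**Theorem 2.3.** *For $k\ge2$, no randomized algorithm is better than $\frac2{\sqrt k-1}$-competitive, even offline and with unlimited computation. This holds for unweighted matching with any common capacity $C\ge 1$.*

*Proof.* Let $d=\lceil\sqrt k\rceil$. For each $d$-subset $R$ of $[k]$, create $C$ items that lie exactly in the segments of $R$. For each $(d-1)$-subset $K$, create an agent adjacent to the items with $R\supset K$. An agent's value is the number of adjacent items it receives, capped at $C$.

Segment $r$ can match all of its items by sending type $R$ to agent $R\setminus\{r\}$. Hence
$$\sum_rW(T_r)=Cd\binom kd=C(k-d+1)\binom k{d-1}.$$
In any allocation, agent $K$ contributes at most $C$ to each of the $d-1$ segments in $K$. Each item adjacent to $K$ lies in exactly one further segment. So the values of the segments sum to at most $C(d-1)\binom k{d-1}+C\binom kd$. The competitive ratio is therefore at most
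$$\frac{d-1}{k-d+1}+\frac1d\le\frac1{\sqrt k-1}+\frac1{\sqrt k}\le\frac2{\sqrt k-1}.\qquad\square$$

## 3 An Asymptotically Optimal Algorithm

We now close the remaining factor of two. Throughout this section $k$ is large, and
$$\alpha=\frac2{\sqrt k},\quad L=\lfloor k^{1/20}\rfloor,\quad \epsilon=\frac1L,\quad H=\lceil2\log_2k\rceil,\quad q=\frac\epsilon H,\quad d=\lceil k^{3/8}\rceil.$$

The algorithm has three main parts. First, each segment prices its items online so that the prices account for nearly all of its optimum. Second, the prices divide each item among its segments, on the assumption that every segment also collects the $d/k$ term of Section 2.1. Third, a small fraction of the items is used to deliver that term. This succeeds for all but a few segments, and the auction rescues the exceptions.

### 3.1 Online Prices

An *$L$-allocation* has at most $L$ edges per item. Call a vector $v\ge0$ on a set of items *supported* if there is a random $L$-allocation $O$ with
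$$Ef(O[A])\ge v(A)\qquad\text{for every subset }A.$$
The supported vectors form a down-closed polytope. Restricting a supported vector, or extending it by zeros, keeps it supported. Also $v(A)\le L\,W(A)$, because an $L$-allocation is a union of $L$ allocations.

Suppose items arrive with caps $c_i\in[0,\infty]$. The *price rule* gives item $i$ the largest price $v_i\le c_i$ for which the prices so far remain supported. This is a finite linear program. The witness $O$ may change at every step, since it is never implemented.

**Lemma 3.1.** *Every prefix $P$ of the item sequence has a subset $A^*$ such that $v_i=c_i$ for $i\in P\setminus A^*$ and $W(A^*)\le(1+\epsilon)\,v(A^*)$.*

*Proof.* The polytope of supported vectors on $P$ is down-closed. It is therefore described by nonnegativity and finitely many inequalities with nonnegative coefficients. If $v_i<c_i$, then coordinate $i$ of $v$ cannot be raised, since otherwise the rule would have raised it on arrival. So some inequality with a positive $i$-th coefficient is tight at $v$.

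Summing these inequalities gives a vector $z\ge0$ such that $v$ maximizes $z\cdot u$ over supported $u$, and $z_i>0$ whenever $v_i<c_i$. Put
$$A_t=\{i:z_i>t\},\qquad A^*=A_0,\qquad \Phi(O)=\int_0^\infty f(O[A_t])\,dt.$$

Order the items by nonincreasing $z_i$. For an $L$-allocation $O$, let $g_i$ be the marginal value of its edges at $i$, given its edges at earlier items. By submodularity $g$ is supported, so $\Phi(O)=z\cdot g\le z\cdot v$. On the other hand, a witness for $v$ has $E\Phi(O)\ge\int v(A_t)\,dt=z\cdot v$. Hence every outcome of the witness maximizes $\Phi$, and $Ef(O[A^*])=v(A^*)$.

Fix such an outcome $O$, an item $i\in A^*$, and an edge $e\notin O$ of $i$. We claim that $f(e\mid O[A^*])\le g_i/L$. Adding $e$ raises $\Phi$ by at least $z_if(e\mid O[A^*])$. If $O$ has fewer than $L$ edges at $i$, this gain must be zero.

Otherwise, one of those $L$ edges has marginal value at most $g_i/L$ given the edges at earlier items. For $t<z_i$ the set $A_t$ contains all earlier items, so removing that edge lowers $\Phi$ by at most $z_ig_i/L$. Exchanging it for $e$ cannot raise $\Phi$, and the claim follows.

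By (1), $W(A^*)\le f(O[A^*])+g(A^*)/L=(1+\epsilon)f(O[A^*])$. Taking expectations finishes the proof. $\square$

Each segment $r$ will keep a growing virtual edge set $Y_r$. It prices its items using the caps $c_{ir}=\max_jf((i,j)\mid Y_r^{<i})$. Its prices $v_r=(v_{ir})_{i\in T_r}$ then satisfy, in every run:

- **(P1)** $0\le v_{ir}\le c_{ir}$;
- **(P2)** $v_r$ is supported;
- **(P3)** $W(P)\le(1+\epsilon)\,v_r(P)+f(Y_r)$ for every prefix $P$ of $T_r$.

For (P3), apply Lemma 3.1 to $A^*$ and inequality (1) to $P\setminus A^*$, and use subadditivity. We use nothing else about the prices.

### 3.2 The Algorithm

Let $N_i$ consist of the $\lceil2\sqrt k\rceil$ members of $R_i$ with the highest prices for $i$, or all of $R_i$ if it is smaller. For $r\in R_i$, define
$$\delta_i=\frac1k\sum_{s\in N_i}v_{is},\qquad x_{ir}=\max\{0,\ \alpha-\delta_i/v_{ir}\},$$
with $x_{ir}=0$ if $v_{ir}=0$. Then
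$$x_{ir}v_{ir}+\delta_i\ge\alpha v_{ir}\qquad\text{and}\qquad\sum_{r\in R_i}x_{ir}\le1.\tag{3}$$
The first inequality is immediate. For the second, a segment $r\notin N_i$ has $\delta_i\ge\alpha v_{ir}$, so $x_{ir}=0$. If $n$ members of $N_i$ have positive shares, Cauchy–Schwarz gives $\sum\delta_i/v_{ir}\ge n^2/k$ over those members. The shares thus sum to at most $\alpha n-n^2/k\le\alpha^2k/4=1$.

The optima of the segments are unknown and may be very different, so part of the algorithm runs separately for each *scale* $\Lambda\in\{2^\ell:\ell\in\mathbb Z\}$. Let $\pi_i=\min_{s\in R_i}W(T_s^{\le i})$. Call $\Lambda$ *active* at $i$ if
$$\pi_i\le\Lambda<k^2\pi_i\qquad\text{and}\qquad W(\{i\})\le L\alpha\Lambda.$$
At most $H$ scales are active at any item. Let $I^\Lambda$ be the set of items at which $\Lambda$ is active. Each scale keeps an edge set $Z^\Lambda$, a set of *flagged* segments, and its own copy of the auction with $d$ winners. All sets start empty.

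> **Priced allocation.** When item $i$ arrives:
>
> 1. For each $r\in R_i$, find an edge $e_{ir}$ attaining $c_{ir}$ and compute $v_{ir}$. Compute $\delta_i$ and the shares $x_{ir}$.
> 2. For each active scale $\Lambda$:
>    - (a) Call $s\in R_i$ *hungry* if $f(Z^\Lambda[T_s])<\alpha\Lambda$.
>    - (b) Permanently flag every hungry $s$ with $f(Z^\Lambda[T_s])<\delta(T_s^{\le i}\cap I^\Lambda)-\epsilon\alpha\Lambda$.
>    - (c) Run steps 1–2 of this scale's auction, with the flagged members of $R_i$ as bidders.
> 3. Choose at most one of the following modes.
>    - **Own**, with probability $1-3\epsilon$. Sample at most $L$ segments, including each $r\in R_i$ with probability $Lx_{ir}$. Add $e_{ir}$ to $Y_r$ for every sampled $r$. Implement at most one of these edges, choosing each sampled segment with probability $\epsilon$.
>    - **Common($\Lambda$)**, with probability $q$ for each active $\Lambda$. Implement an edge $e$ of $i$ maximizing $\sum_{s\text{ hungry}}f(e\mid Z^\Lambda[T_s])$, and add it to $Z^\Lambda$.
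>    - **Rescue($\Lambda$)**, with probability $q$ for each active $\Lambda$. Run step 3 of this scale's auction.
>    - **Single**, with probability $\epsilon$. Implement the edge of $i$ with the largest value $f(\{e\})$.

*Figure 2: The priced allocation algorithm.*

The mode probabilities sum to at most 1. The sample in mode Own exists because the numbers $Lx_{ir}$ lie in $[0,1]$ and sum to at most $L$. For example, lay out consecutive intervals of these lengths, and select those that meet a randomly shifted copy of $\mathbb Z$.

### 3.3 Analysis

Fix a segment $r$ with $W(T_r)>0$, and let $F=Ef(S[T_r])$. Let $\Lambda$ be the scale with $\Lambda/2<W(T_r)\le\Lambda$, and write $Z=Z^\Lambda$.

We may assume that $F\le\alpha\Lambda$, as otherwise there is nothing to prove. Then every $i\in T_r$ has $W(\{i\})\le L\alpha\Lambda$, since otherwise mode Single alone would give $F>\alpha\Lambda$.

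Every $i\in T_r$ also has $\pi_i\le\Lambda$. So each item of $D=T_r\setminus I^\Lambda$ has $\pi_i\le\Lambda/k^2$. It follows that $D$ is covered by at most $k$ prefixes of segments, each of optimum at most $\Lambda/k^2$. Hence
$$W(D)\le\Lambda/k,\qquad v_r(D)\le L\Lambda/k.\tag{4}$$

We first show that the values of modes Own and Common essentially add. Put
$$\Gamma=f(Z[T_r])+\sum_{i\in T_r}x_{ir}v_{ir}.$$

**Lemma 3.2.** *We have $F\ge(1-3\epsilon)E\Gamma$ and $Ef(Y_r)\le LF$.*

*Proof.* Condition on all modes and all samples. This determines $Z$ and $Y_r$, because the final choice in mode Own affects no later decision. All of $Z$ is implemented, and each edge of $Y_r$ is implemented with conditional probability at least $\epsilon$. Adding the edges of $Y_r$ in a fixed order and using submodularity, the conditional expectation of $f(S[T_r])$ is at least
$$f(Z[T_r])+\epsilon\big(f(Y_r\cup Z[T_r])-f(Z[T_r])\big)\ge(1-\epsilon)f(Z[T_r])+\epsilon f(Y_r).$$
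This gives the second claim. For the first, note that item $i$ raises $f(Y_r)$ by $c_{ir}$ with probability $(1-3\epsilon)Lx_{ir}$, given the past. By (P1), $\epsilon Ef(Y_r)\ge(1-3\epsilon)E\sum_ix_{ir}v_{ir}$. $\square$

Let $K$ be the number of segments ever flagged at scale $\Lambda$.

**Lemma 3.3.** *$EK\le6HL^4\sqrt k$.*

*Proof.* Fix a run. By (P2), choose a witness $O_s$ for each $v_s$, and define
$$y_e=\frac1k\sum_{s\in N_i}\Pr[e\in O_s]\qquad\text{for each edge $e$ of item $i$}.$$
The $y$-values at any one item sum to at most $L|N_i|/k\le3L/\sqrt k$. For a set $A$ of items, apply the guarantee of $O_s$ to $\{i\in A:s\in N_i\}$, use (1), and average over all $k$ segments $s$. For every edge set $X$, this gives
$$\delta(A)\le f(X)+\sum_{i\in A}\ \sum_{e\text{ of }i}y_e\,f(e\mid X).\tag{5}$$

Suppose $s$ is first flagged at item $i_0$. Apply (5) with $A=T_s^{\le i_0}\cap I^\Lambda$ and $X=Z^{<i_0}[T_s]$. Segment $s$ was hungry at every item of $A$. The flagging condition and submodularity give
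$$\epsilon\alpha\Lambda<\sum_{i:\ s\text{ hungry at }i}\ \sum_{e\text{ of }i}y_e\,f(e\mid Z^{<i}[T_s]).$$
For $i\in I^\Lambda$, let $u_i$ be the maximum computed in mode Common($\Lambda$), whether or not that mode is chosen. Summing over the flagged segments,
$$K\epsilon\alpha\Lambda\le\frac{3L}{\sqrt k}\sum_{i\in I^\Lambda}u_i.$$

Given the past, item $i$ raises the total value of the hungry segments by $u_i$ with probability $q$. A segment gains at most $\alpha\Lambda+L\alpha\Lambda\le2L\alpha\Lambda$ in steps at which it is hungry. Hence $qE\sum_iu_i\le2kL\alpha\Lambda$. Combining the two bounds proves the lemma. $\square$

Let $Q_s$ be the items of $T_s\cap I^\Lambda$ from the item at which $s$ is first flagged onward, including that item. If $s$ is never flagged, let $Q_s=\emptyset$.

**Lemma 3.4.** *$E\,W(Q_r)=O(\epsilon\Lambda)$.*

*Proof.* The auction of scale $\Lambda$ runs on the segments $Q_s$, at most $K$ of which are nonempty. Let $V_s$ be its virtual sets. For an edge $e$ of item $i$, put $m_e=f(e\mid S^{<i}[T_r])$. Let
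$$M_s=\sum_{e\in V_s[Q_r]}m_e,\qquad M=\sum_sM_s.$$
The winning bids on an item are determined before its mode is drawn, and each is implemented through mode Rescue($\Lambda$) with probability $q/d$. So $EM\le(d/q)F$.

By (1), $f(V_s[Q_r])\le f(S[T_r])+M_s$. Inequality (2) holds in every run, so
$$W(Q_r)\le(1+K/d)\,f(S[T_r])+2M.$$
Use this bound when $K\le\epsilon d\sqrt k$, and use $W(Q_r)\le\Lambda$ otherwise. Markov's inequality, Lemma 3.3 and $F\le\alpha\Lambda$ give
$$\frac{E\,W(Q_r)}{\Lambda}\le\alpha\big(1+\epsilon\sqrt k+2dHL\big)+\frac{6HL^5}{d}=O\big(\epsilon+k^{-3/40}\log k+k^{-1/8}\log k\big)=O(\epsilon).\qquad\square$$

**Theorem 3.5.** *For monotone submodular valuations and sufficiently large $k$, the algorithm of Figure 2 is $\big(2-O(k^{-1/20})\big)/\sqrt k$-competitive. With unlimited computation, the optimal ratio is therefore $(2+o(1))/\sqrt k$, both online and offline.*

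*Proof.* We claim that in every run,
$$\Gamma\ge\alpha\Big(W(T_r)-W(Q_r)-f(Y_r)-\big(2\epsilon+\tfrac{L+1}k\big)\Lambda\Big).\tag{6}$$
This is clear if $f(Z[T_r])\ge\alpha\Lambda$. Otherwise $r$ is hungry throughout. Let $P$ be the prefix of $T_r$ before $r$ is flagged, or all of $T_r$ if it is never flagged. Segment $r$ was not flagged at the last item of $P\setminus D$, so
$$f(Z[T_r])\ge\delta(P\setminus D)-\epsilon\alpha\Lambda.$$
This also holds if $P\setminus D$ is empty. By (3) and (4),
$$\Gamma\ge\alpha\,v_r(P\setminus D)-\epsilon\alpha\Lambda\ge\alpha\big(v_r(P)-L\Lambda/k-\epsilon\Lambda\big).$$
By (P3), $v_r(P)\ge W(P)-f(Y_r)-\epsilon\Lambda$. Since $T_r\subseteq P\cup Q_r\cup D$, we also have $W(P)\ge W(T_r)-W(Q_r)-\Lambda/k$. This proves (6).

Now take expectations. Lemma 3.2 gives $Ef(Y_r)\le L\alpha\Lambda=O(\epsilon\Lambda)$, and Lemma 3.4 bounds $E\,W(Q_r)$. Since $\Lambda<2W(T_r)$,
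$$F\ge(1-3\epsilon)E\Gamma\ge(1-O(\epsilon))\,\alpha\,W(T_r).$$
Theorem 2.3 supplies the matching upper bound. $\square$

## 4 Multi-Segment Online Weighted Matching

In weighted matching with free disposal, agent $j$ has a capacity $C_j$ and values a set of items at the sum of its $C_j$ largest weights $w_{ij}$. Each segment counts its own best items, as in the second model of [1]. We do not assume large capacities.

Here $W$ is computable in polynomial time. We also use Shapley's theorem [13]: the maximum weight of a bipartite matching is a submodular function of the set of available vertices on one side. Splitting each agent into $C_j$ copies shows that $W$ is submodular.

**Theorem 4.1.** *For weighted matching with free disposal and sufficiently large $k$, the ratio $\big(2-O(k^{-1/20})\big)/\sqrt k$ is achievable online in polynomial time.*

*Proof.* Only the price rule needs to be replaced. For $i\in T_r$, set
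$$h_i=W(T_r^{\le i})-W(T_r^{<i}),\qquad v_{ir}=\frac{\min\{c_{ir},h_i\}}{1+\epsilon}.$$
Property (P1) is clear. Submodularity gives $h(A)\le W(A)$ for all $A\subseteq T_r$, with equality on prefixes.

For (P3), let $P$ be a prefix and $A=\{i\in P:c_{ir}<h_i\}$. By (1), $h(A)\le W(A)\le f(Y_r)+\sum_{i\in A}c_{ir}$. Thus $(1+\epsilon)v_r(P)\ge W(P)-f(Y_r)$.

For (P2), take any inequality $z\cdot u\le b$ with $z\ge0$ that holds for all supported vectors on $T_r$. Apply Lemma 3.1 with infinite caps to the items in order of nonincreasing $z_i$. This yields a supported $u$ with
$$(1+\epsilon)\,u(A_t)\ge W(A_t)\ge h(A_t)\qquad\text{for every }A_t=\{i:z_i>t\}.$$
Integrating over $t$ gives $z\cdot h/(1+\epsilon)\le b$. So $h/(1+\epsilon)$ is supported, and hence so is $v_r$. The analysis of Section 3.3 now applies unchanged. $\square$

A segment multiplies the weights of each item by 0 or 1. Suppose instead that objective $r$ may use any multiplier $a_{ir}\ge0$, revealed on arrival, so that its edge weights are $a_{ir}w_{ij}$. Random selection still achieves $1/(k+1)$, and this is now essentially the best possible.

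**Theorem 4.2.** *With arbitrary multipliers, no online algorithm is better than $1/k$-competitive, even when $w_{ij}$ depends only on $j$.*

*Proof.* Fix an integer $m\ge2$. Agent $r\in[k]$ has weight $m^r$ and capacity $n_r=m^{2(k-r+1)}$. There are $n_1$ items. For objective $r$, cut the sequence into consecutive blocks of $n_r$ items. Give the $b$-th block the multiplier $\theta^b$, where $\theta=n_1m^k$.

Suppose the input stops after the $b$-th block of objective $r$. The optimum of this objective is at least $U=\theta^bn_rm^r$. The algorithm's value for it comes from four sources:

- Earlier blocks contribute at most $\theta^{b-1}n_1m^k\le U/m$.
- Items of this block given to agents $s<r$ contribute at most $U/m$.
- Items of this block given to agents $s>r$ contribute at most $\theta^b\sum_{s>r}n_sm^s\le2U/m$.
- Items of this block given to agent $r$ contribute $U/n_r$ each.

So a $\gamma$-competitive algorithm gives agent $r$ an expected fraction at least $\gamma-4/m$ of every block of objective $r$. Summing over blocks and agents gives $k(\gamma-4/m)\le1$. Now let $m\to\infty$. $\square$

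## 5 Conclusions

When $k$ objectives measure the same submodular welfare on overlapping segments, the optimal competitive ratio is $(2+o(1))/\sqrt k$, and offline algorithms can do no better. We do not know whether the constant 2 is attainable in polynomial time for all monotone submodular valuations; an efficient price rule satisfying (P1)–(P3) is the main missing ingredient. The error term in Theorem 3.5 decays slowly, so the auction is the relevant algorithm for moderate $k$. The exact ratio for small $k$, including $k=2$, remains open.
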